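# Statistical curriculum learning: The price of a source is the cost of recognizing it

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical curriculum learning (CL) in a general statistical model. A learner holds $m$ samples of a target task and adaptively samples $T$ sources. One source, at an unknown index, is similar to the target. We introduce the *recognition number* $\mathsf r$: the number of samples from one similar source that makes them detectably dependent on the target sample, under every prior for which the target sample alone is insufficient. Every CL algorithm needs $\Omega(T\mathsf r)$ source samples. A soft elimination algorithm succeeds with $O((T+\mathsf I)\mathsf r\log T)$, where $\mathsf I$ is the information capacity of the target sample, using $O(m\log T)$ target samples and losing a constant factor in accuracy. This characterizes the CL problem whenever $T\ge\mathsf I$. For Gaussian means under the $\ell_p$ loss we find the exact exponent for every finite $p$. A curriculum can yield a polynomial gain if and only if $p\ge2$, even for values of $p$ at which similarity cannot be estimated. In distribution-free classification, we show that the VC dimension does not determine the gain.

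## 1 Introduction

In *curriculum learning* (CL) [1], the learner decides which task to train on next. Xu and Tewari [2] asked what this freedom is worth statistically, when the target task is noisy and an unknown one of $T$ easier sources resembles it. Cohen, Meir and Weinberger [3] formulated the question for general statistical models. They analyzed an elimination algorithm for Gaussian means under the Euclidean loss. Among the directions they left open are lower bounds based on adaptive testing, other measures of similarity, and non-parametric and distribution-free settings.

The central unknown is the price of each additional source. The algorithm of [3] discards a source only after learning it to an accuracy comparable to its distance from the target. The lower bounds of [2, 3], in contrast, grow at most logarithmically with $T$. We identify this price in a general model. It is the sample complexity of a non-adaptive independence test between one source and the target.

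**Contributions**

- We define the *recognition number* $\mathsf r$ of a model. An algorithm with $O(\log T)$ rounds pays $O(\mathsf r\log T)$ samples per source, plus an additive term (Theorem 1).
- Every adaptive algorithm pays $\Omega(\mathsf r)$ samples per source (Theorem 2). The bounds match, up to logarithmic factors in the budgets and a constant in the accuracy, once $T$ exceeds the information capacity of the target sample.
- In every model, this capacity also bounds the factor that a curriculum can save over learning all the sources (Corollary 2).
- We determine the optimal exponent for Gaussian means in every $\ell_p$ norm with $1\le p<\infty$ (Theorem 3). We also solve two distribution-free classification problems that have equal VC dimension and very different CL complexity (Theorem 4).

**Paper outline.** Section 2 formulates the problem, and Section 3 defines the recognition number. Sections 4 and 5 present the algorithm and the lower bound. Section 6 evaluates the bounds in specific models, and Section 7 lists open problems. Related work and proofs appear in the appendices.

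## 2 Problem setting

**The model.** Each element $\omega$ of an index set $\Omega$ specifies a target law $Q_\omega$ and the law $P_\omega$ of a source that is *similar* to it. Several indices may share a target, so any notion of similarity can be encoded. The two laws may have different noise levels, and even different sample spaces. All sources belong to a class $\mathcal P\supseteq\{P_\omega\}$. We assume that $\mathcal P$ and $\{Q_\omega\}$ are each dominated by a $\sigma$-finite measure.

The learner outputs a hypothesis from a finite set $\mathcal H$. Its cardinality enters no bound, so a compact parameter space may be replaced by an arbitrarily fine net. The loss is of one of two types:

- *Metric loss:* $\ell(h,\omega)=\rho(h,\theta_\omega)$ for a pseudometric $\rho$ and a target parameter $\theta_\omega$.
- *Excess risk:* $\ell(h,\omega)=L_\omega(h)-\min_{h'\in\mathcal H}L_\omega(h')$, where $L_\omega(h)$ is the expectation under $Q_\omega$ of a known $[0,1]$-valued loss. In this case we assume throughout that $m\ge40/\epsilon^2$.

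**The CL problem.** An instance consists of $\omega\in\Omega$ and sources $P_1,\ldots,P_T\in\mathcal P$ such that $P_J=P_\omega$ for some unknown $J$. The other sources are arbitrary. The learner receives $m$ samples from $Q_\omega$. It then draws at most $N$ source samples, choosing each source according to all previous observations. Let $N_T(m,\epsilon)$ be the least $N$ for which some learner achieves $\ell(\hat h,\omega)\le\epsilon$ with probability at least $0.98$ on every instance. A single total budget, as in [3], corresponds to $m=N$ up to a factor of two.

## 3 Oracle learners and the recognition number

**The oracle and fixed allocations.** A learner that is told $J$ needs $N_1(m,\epsilon)$ source samples. A learner whose allocation is fixed in advance needs at least $T\cdot N_1(m,\epsilon)$, since $J$ may be its least sampled source and the others may be uninformative. We therefore call $TN_1/N_T$ the *gain* of a curriculum.

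**Recognition.** A *prior* is a finitely supported law $\pi$ on $\Omega$. Draw $\omega\sim\pi$ and then, independently, $X\sim P_\omega^{\otimes n}$ and $Y\sim Q_\omega^{\otimes m}$. Define

$$
e_\pi(m,\epsilon):=\min_{\hat h}\mathbb P[\ell(\hat h(Y),\omega)>\epsilon],\qquad \Delta_\pi(n,m):=\mathrm d_{\rm TV}(P_{XY},P_X\otimes P_Y).
$$

We call $\pi$ *$(m,\epsilon)$-hard* if $e_\pi(m,\epsilon)>1/4$.

**Definition 1.** For $\beta\in(0,1/100]$, the *recognition number* is

$$
\mathsf r_\beta(m,\epsilon):=\min\{n\ge0:\ \Delta_\pi(n,m)\ge\beta\ \text{ for every }(m,\epsilon)\text{-hard prior }\pi\},
$$

with $\min\emptyset=\infty$. We write $\mathsf r:=\mathsf r_{1/100}$. The *capacity* of the target sample is $\mathsf I(m):=\sup_\pi I(\omega;Y)$.

The definition involves one source, a known prior, and no adaptivity. It only asks whether $X$ and $Y$ came from the same draw of $\omega$ or from two independent draws. This can be much easier than learning the source or estimating its distance from the target.

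## 4 A soft elimination algorithm and its upper bound

The learner faces arbitrary sources and knows no prior. Moreover, all the sources may share structure with the target, so dependence on $Y$ need not single out the similar one. The next lemma overcomes both difficulties. A *block* consists of $n$ samples from one source.

**Lemma 1 (The screening lemma).** *Suppose that $n=\mathsf r_\beta(m,\epsilon)$ and $K=\lfloor200\,\mathsf I(m)/\beta^2\rfloor$ are finite. There exist a randomized estimator $\hat h$ and a $[0,1]$-valued score $f$ with the following property. Let $\omega\in\Omega$, and let $M$ be any finite mixture of laws $P^{\otimes n}$, $P\in\mathcal P$. Let $Y\sim Q_\omega^{\otimes m}$, $S\sim M^{\otimes K}$, $X\sim P_\omega^{\otimes n}$ and $X'\sim M$ be independent. Then*

$$
\mathbb P[\ell(\hat h(Y,S),\omega)>\epsilon]\le0.3+\frac2\beta\,\mathbb E[f(Y,S,X)-f(Y,S,X')].\tag{1}
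$$

So either the mixture suffices to learn the target, or the similar source scores higher than the mixture does. The second alternative cannot persist when the mixture is reweighted by the scores.

**Algorithm 1 (Soft elimination).** Take $n,K,\hat h,f$ from Lemma 1. Set $R=\lceil700\beta^{-2}\log(2T/\delta)\rceil$ and $\eta=\sqrt{8\log(T)/R}$, and let $w_1$ be uniform on $[T]$. For $r=1,\ldots,R$, using fresh samples throughout:

1. Take a target sample $Y_r$ of size $m$.
2. Draw $K$ indices independently from $w_r$, and one block for each. Call these blocks $S_r$, and set $\hat h_r=\hat h(Y_r,S_r)$.
3. Draw a block $X_{r,t}$ from every source $t$, and set $g_{r,t}=f(Y_r,S_r,X_{r,t})$.
4. Set $w_{r+1,t}\propto w_{r,t}\exp(\eta g_{r,t})$.

For a metric loss, return an $\hat h_r$ that is within $2\epsilon$ of more than half of $\hat h_1,\ldots,\hat h_R$, if one exists. For excess risk, return the $\hat h_r$ of least empirical risk on $Rm$ further target samples.

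**Theorem 1.** *For every $T\ge1$ and every instance, Algorithm 1 has loss at most $3\epsilon$ with probability at least $1-\delta$. It uses at most $2Rm$ target samples, and its number of source samples is at most*

$$
R\left(T+\frac{200\,\mathsf I(m)}{\beta^2}\right)\mathsf r_\beta(m,\epsilon).
$$

The proofs of Lemma 1 and Theorem 1 appear in Appendix C.

**Unknown degree of similarity.** Consider a metric loss, nested models $\Omega_1\subseteq\cdots\subseteq\Omega_L$, and accuracies $\epsilon_1\le\cdots\le\epsilon_L$. Following Lepski's method, run the algorithm for each model with confidence $\delta/L$. Return the first output that is within $6\epsilon_l$ of the $l$th output for every later $l$. If the instance belongs to the $l$th model, then with probability $1-\delta$ the $l$th output qualifies, and the loss is at most $9\epsilon_l$.

## 5 A minimax lower bound

**Theorem 2.** *For every model, every $T\ge2$ and every $\beta\le1/100$,*

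$$
N_T(m,\epsilon)\ge\frac T{20}\,\mathsf r_\beta(2m,3\epsilon).
$$

The proof, in Appendix D, treats adaptive sampling directly. It shows that a learner with a smaller budget would still succeed if the similar source were replaced by an unrelated one. Combining the two theorems gives our main result.

**Corollary 1.** *There is a universal constant $C$ such that, in every model and for all $T\ge2\vee\mathsf I(2m)$,*

$$
\frac{N_T(Cm\log T,\,9\epsilon)}{C\log T}\ \le\ T\cdot\mathsf r(2m,3\epsilon)\ \le\ 20\,N_T(m,\epsilon).
$$

In this regime, $O(\log T)$ rounds of reweighting match any curriculum, up to the displayed factors. Using Theorem 1 with a single source instead gives $N_1(Cm,9\epsilon)\le C(1+\mathsf I(2m))\,\mathsf r(2m,3\epsilon)$. With Theorem 2, this limits the gain for every $T$.

**Corollary 2.** *There is a universal constant $C$ such that, in every model with $\mathsf I(2m)<\infty$ and for all $T\ge2$,*

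$$
N_T(m,\epsilon)\ge\frac{T\cdot N_1(Cm,9\epsilon)}{C\,(1+\mathsf I(2m))}.
$$

Thus any lower bound for an oracle learner, parametric or not, yields a CL lower bound that is linear in $T$.

## 6 The gain of a curriculum in specific models

**Mean estimation under $\ell_p$ similarity.** For $1\le p<\infty$, let $|v|_p:=(d^{-1}\sum_i|v_i|^p)^{1/p}$. Let

$$
\Omega=\{(\theta,\mu):|\theta|_p\le1,\ |\mu-\theta|_p\le q\},\qquad Q_\omega=\mathcal N(\theta,\sigma_0^2I_d),\qquad P_\omega=\mathcal N(\mu,\sigma^2I_d).
$$

The other sources are $\mathcal N(\mu_t,\sigma^2I_d)$ with arbitrary means. The loss is $|h-\theta|_p$, and $\mathcal H$ is a $1/d$-net of the unit ball. We let $d\to\infty$, and take $\sigma_0^2\ge\sigma^2\ge d$ to avoid rounding effects. We assume that

$$
\sigma_0/\sqrt m=d^{x+o(1)},\qquad 0<x<\tfrac12\wedge\tfrac1p.
$$

In this range the target sample can compare two given candidates, but cannot learn $\theta$. The oracle needs $\Theta(\sigma^2)$ source samples for small constant accuracy.

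Let $j$ be the largest even integer strictly smaller than $p$. For $y>0$ define

$$
\Psi_p(x,y):=\begin{cases}\infty,&p<2,\\ (x\vee y)+(p-1)(x\wedge y),&p\text{ an even integer},\\ 2(x\vee y)+j\,(x\wedge y),&\text{otherwise}.\end{cases}
$$

Let $y_p(x):=\sup\big(\{0\}\cup\{y>0:\Psi_p(x,y)<1/2\}\big)$.

**Theorem 3.** *Fix $p$, $x$ and $\epsilon\le1/15$. There exists $q_0(p,\epsilon)>0$ such that, for every fixed $q\in(0,q_0]$ and $d\le T\le d^{O(1)}$,*

$$
N_T(m,\epsilon)=T\sigma^2\,d^{-2y_p(x)+o(1)}.
$$

The proof appears in Appendix E. For example, at $x=1/8$ the gain is as follows, up to factors $d^{o(1)}$.

| $p$ | $[1,2)$ | $2$ | $(2,4]$ | $(4,6)$ | $6$ |
|---|---|---|---|---|---|
| gain | $1$ | $d^{3/4}$ | $d^{1/4}$ | $d^{1/8}$ | $d^{3/20}$ |

For $p<2$, no curriculum improves polynomially on learning every source. For $p=3$ there is a polynomial gain. Yet even a learner that knows $\theta$ needs $\sigma^2d^{-o(1)}$ samples to tell a similar source from one at distance at least $1/4$ (Remark 1). Hence this gain is unavailable to methods that estimate the distance of each source separately.

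**Distribution-free classification.** Let $Q_\omega$ range over all laws of a labeled example, and let $P_\omega=Q_\omega$. The loss is the excess zero-one risk in $\mathcal H$. Both classes below have VC dimension $d$.

**Theorem 4.** *Fix $\epsilon\le1/100$. There is a constant $C_\epsilon$ such that, for all $T\ge2$ and $C_\epsilon\log T\le m\le d/C_\epsilon$:*

1. *For the class of all binary functions on $d$ points, $N_T(m,\epsilon)=\tilde\Theta(d+Td/m)$.*
2. *For the class of parities on $\{0,1\}^d$, $N_T(m,\epsilon)=\Theta(Td)$.*

The proof appears in Appendix F. Up to logarithmic factors, the first class attains the upper bound $(T+\mathsf I)\mathsf r$ for every $T$, and the second attains the lower bound $T\mathsf r$. So neither bound can be improved in general.

## 7 Future research

The general bounds need not match when $T\ll\mathsf I(m)$, and a characterization of that regime remains open. The score in Lemma 1 comes from a minimax theorem, and we make no claim of computational efficiency. Finally, our model treats the sources symmetrically and places no restriction on the dissimilar ones. It would be interesting to incorporate known unequal noise levels and a full profile of distances, as in [3].

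## Appendix

**Organization of the appendix.** Appendix A discusses related work, and Appendix B fixes notation. Appendices C to F prove Theorems 1 to 4, in order.

## A Related work

The closest works are [2, 3], from which we take the problem. With fixed sample sizes, the cost of not knowing which sources help was studied for classification in [4, 5], and for Euclidean parameters in [6, 7]. In particular, [6] exploits the fact that Euclidean distances are easier to test than means are to estimate. Untrusted data with a small trusted sample is the subject of [8]. On-demand sampling with reweighting is standard in multi-distribution learning [9, 10], where the goal is to do well on all the sources.

Several of our tools are borrowed. Trading loss against information through a minimax theorem is the idea behind information-ratio bounds [11] and the decision-estimation coefficient [12]. The latter is defined through a game over whole instances, and its upper bounds carry a multiplicative estimation-complexity factor. The recognition number concerns a single source. Conditioning on a few observations to remove correlations is the pinning technique of [13, 14]. The random table in Appendix D is the one used in [3].

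Moment matching, and the special role of even $p$, go back to norm estimation [15, 16], and appear in tolerant testing [17]. Here the moments to be matched are those of a joint law and of the product of its marginals. This places the boundary for a polynomial gain at $p=2$.

## B Notation conventions

We write $[T]=\{1,\ldots,T\}$, and $\wedge,\vee$ for minimum and maximum. Logarithms are natural, and $\tilde\Theta$ hides powers of $\log(dT)$. In Appendices E and F, the constants $c,C>0$ may depend on fixed parameters such as $p$ and $\epsilon$. There, $\mathbb E_1$ refers to the joint law of the source and the target under a prior, and $\mathbb E_0$ to the product of its marginals.

## C Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Consider the game in which the learner chooses $(\hat h,f)$ and nature chooses $(\omega,M)$, with payoff

$$
\mathbb P[\ell(\hat h(Y,S),\omega)>\epsilon]-\frac2\beta\,\mathbb E[f(Y,S,X)-f(Y,S,X')].
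$$

Identify $\hat h$ with its vector of output probabilities. By domination, the learner's rules form a convex weak\*-compact subset of a finite product of $L^\infty$ spaces. The payoff is affine and weak\*-continuous on this set. By Sion's minimax theorem [18], it suffices to achieve an average payoff of at most $0.3$ against each finitely supported law of $(\omega,M)$.

Fix such a law, write $S=(S_1,\ldots,S_K)$, and put $S_{K+1}=X'$. The blocks are independent of $Y$ given $\omega$, so

$$
\sum_{k=0}^KI(Y;S_{k+1}\mid S_{1:k})=I(Y;S_{1:K+1})\le I(Y;\omega)\le\mathsf I(m).
$$

By exchangeability of the blocks, some $k\le K$ satisfies

$$
I(Y;X'\mid S_{1:k})\le\frac{\mathsf I(m)}{K+1}\le\frac{\beta^2}{200}.
$$

Condition on $S_{1:k}=s$, let $\pi_s$ be the posterior of $\omega$, and set

$$
a_s=\mathrm d_{\rm TV}(P_{XY|s},P_{X'Y|s}),\qquad b_s=\mathrm d_{\rm TV}(P_{X'Y|s},P_{X'|s}\otimes P_{Y|s}).
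$$

Pinsker's and Jensen's inequalities give $\mathbb E\,b_s\le\beta/20$. The law $P_{XY|s}$ is exactly the joint law of Section 3 for the prior $\pi_s$. Also $\mathrm d_{\rm TV}(P_{X|s},P_{X'|s})\le a_s$. Hence the triangle inequality gives

$$
\Delta_{\pi_s}(n,m)\le2a_s+b_s.
$$

By the choice of $n$, every prior has $e_\pi\le1/4$ or $\Delta_\pi\ge\beta$. In both cases $e_\pi\le1/4+\Delta_\pi/\beta$. Let $\hat h$ be the Bayes estimator for $\pi_s$, and let $f$ be the likelihood-ratio test that attains $a_s$. The average payoff is then

$$
\mathbb E\left[e_{\pi_s}-\frac{2a_s}\beta\right]\le\frac14+\frac{\mathbb E\,b_s}\beta\le0.3.\qquad\blacksquare
$$

*Proof of Theorem 1.* The sample counts are immediate. Let

$$
\xi_r=\mathbb 1[\ell(\hat h_r,\omega)>\epsilon]-\frac2\beta\big(g_{r,J}-\langle w_r,g_r\rangle\big).
$$

Given the earlier rounds, (1) applies with $M=\sum_tw_{r,t}P_t^{\otimes n}$. So $\xi_r$ has conditional mean at most $0.3$. It lies in a fixed interval of length at most $5/\beta$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

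$$
\frac1R\sum_r\xi_r\le0.3+\frac5\beta\sqrt{\frac{\log(2/\delta)}{2R}}.
$$

For any scores in $[0,1]$, exponential weights with our $\eta$ satisfy $\sum_r(g_{r,J}-\langle w_r,g_r\rangle)\le\sqrt{R\log(T)/2}$ [19, Theorem 2.2]. Hence the fraction of rounds with $\ell(\hat h_r,\omega)>\epsilon$ is at most

$$
0.3+\frac7\beta\sqrt{\frac{\log(2T/\delta)}{2R}}\le0.3+\frac7{\sqrt{1400}}<\frac12.
$$

For a metric loss, every $\epsilon$-accurate $\hat h_r$ therefore qualifies as an output. Every qualifying output is within $2\epsilon$ of an $\epsilon$-accurate one. For excess risk, all $R$ empirical risks are accurate to within $\epsilon$, except with probability $2Re^{-2Rm\epsilon^2}\le\delta/2$. In both cases the loss is at most $3\epsilon$. $\blacksquare$

## D Proof of Theorem 2

Consider a learner with budget $N$ that fails with probability at most $0.02$ on every instance. Let $0\le n<\mathsf r_\beta(2m,3\epsilon)$. There is a $(2m,3\epsilon)$-hard prior $\pi$ with $\Delta:=\Delta_\pi(n,2m)<0.01$. It suffices to show that $N\ge T(n+1)/20$.

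**The random table.** Draw $\omega,\omega_1,\ldots,\omega_T,\omega'$ independently from $\pi$. Let $Y=(Y^1,Y^2)$ consist of two samples of size $m$ from $Q_\omega$. Let the rows $Z_1,\ldots,Z_T,Z'$ be i.i.d. sequences from $P_{\omega_1},\ldots,P_{\omega_T},P_{\omega'}$. Denote this law by $\mathbb P_0$. Let $\mathbb P_t$ be the law obtained by setting $\omega_t=\omega$ instead.

Let $\hat h$ be the learner's output when it receives $Y^1$ and reads its source samples from $Z_1,\ldots,Z_T$. Let $u_t$ be the $\mathbb P_0$-probability that it reads more than $n$ entries of $Z_t$. Then $\sum_tu_t\le N/(n+1)$. Relabel the sources so that $u_1\le u_2$ are the two smallest values. This gives

$$
2u_1+u_2\le\frac{3N}{T(n+1)}.\tag{2}
$$

Let $\hat h'$ be the output of a second run, in which $Z_2$ is replaced by $Z'$.

**Comparing the two runs.** For a metric loss, let $F=\{\rho(\hat h,\hat h')>2\epsilon\}$. For excess risk, let $F$ be the event that the empirical risk of $\hat h'$ on $Y^2$ exceeds that of $\hat h$ by more than $3\epsilon/2$. Given $\omega,\hat h,\hat h'$, the following hold by the triangle inequality, or by Hoeffding's inequality and $e^{-m\epsilon^2/8}<0.01$:

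- (a) If both outputs have loss at most $\epsilon$, then $F$ has probability at most $0.01$.
- (b) If $\ell(\hat h,\omega)\le\epsilon$ and $\ell(\hat h',\omega)>3\epsilon$, then $F^c$ has probability at most $0.01$.

Under $\mathbb P_1$ both runs face a valid instance, so (a) gives $\mathbb P_1[F]\le0.05$.

**Changes of measure.** Let $\mathcal G_t$ be generated by $Y$, the learner's randomness, all rows other than $Z_t$, and the first $n$ entries of $Z_t$. On $\mathcal G_t$, the total variation distance between $\mathbb P_0$ and $\mathbb P_t$ equals $\Delta$.

Let $E_t$ be the event that neither run reads more than $n$ entries of $Z_t$. Both $E_t$ and $F\cap E_t$ belong to $\mathcal G_t$. Under $\mathbb P_0$ the two runs have the same law, and only the first reads $Z_2$. So $\mathbb P_0[E_1^c]\le2u_1$ and $\mathbb P_0[E_2^c]\le u_2$. Therefore

$$
\begin{aligned}
\mathbb P_0[F]&\le\mathbb P_0[F\cap E_1]+2u_1\le0.05+\Delta+2u_1,\\
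\mathbb P_2[F]&\le\mathbb P_2[F\cup E_2^c]\le\mathbb P_0[F]+u_2+\Delta.
\end{aligned}
$$

Under $\mathbb P_2$ the first run faces a valid instance. By (b) and (2),

$$
\mathbb P_2[\ell(\hat h',\omega)>3\epsilon]\le0.02+0.01+\mathbb P_2[F]\le0.1+\frac{3N}{T(n+1)}.
$$

However, under $\mathbb P_2$ the output $\hat h'$ is a function of $Y$ and of variables that are independent of $(\omega,Y)$. Since $\pi$ is hard, the left side exceeds $1/4$. Thus $N\ge T(n+1)/20$. $\blacksquare$

## E Proof of Theorem 3

**Proof outline.** Since $\|\theta\|_2\le d$, the Gaussian capacity formula gives $\mathsf I(m)=O(d\log d)\le Td^{o(1)}$. Changing $m$ by a logarithmic factor does not change $x$. By Theorems 1 and 2, it remains to bound the recognition number from below at accuracy $3\epsilon\le1/5$, and from above at accuracy $\epsilon/3$, for a constant $\beta$.

The sample means are sufficient. We take $n=\lceil\sigma^2d^{-2y}\rceil$ with $y<1/2$. The target and source means then have noise levels $\tau=d^{x+o(1)}$ and $s=d^{y+o(1)}$ per coordinate.

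### E.1 The lower bound on the recognition number

For a pair of real random variables $(\theta,\mu)$, write $c_{kl}=\operatorname{Cov}(\theta^k,\mu^l)$ for $k,l\ge1$.

**Lemma 2.** *Let $\kappa>0$, and let $L\ge p+2$ be an integer. There is a finitely supported law of $(\theta,\mu)$ that is invariant under a joint sign change, has equal non-degenerate marginals, and satisfies $\mathbb E|\theta-\mu|^p\le\kappa\,\mathbb E|\theta|^p$. Moreover:*

1. *If $p<2$, then $c_{kl}=0$ for all $k,l\le L$.*
2. *If $p\ge2$, then $c_{kl}=0$ whenever $k+l\le j+1$.*
3. *If $p>2$ is not an even integer, then also $c_{1l}=0$ for all $l\le L$.*

*Proof.* Let $G_\lambda$ be uniform on the $L+1$ equally spaced points from $-\lambda$ to $\lambda$. Vandermonde matrices are invertible. So for $1\le k\le L$ there is a unique signed measure $\zeta_{k,\lambda}$ on these points with

$$
\int v^l\,d\zeta_{k,\lambda}=\mathbb 1[l=k],\qquad0\le l\le L.
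$$

It has the parity of $k$, and $|\zeta_{k,\lambda}|\le C_L\lambda^{-k}G_\lambda$ by scaling.

We start from a symmetric base law, for which $c_{kl}=0$ when $k+l$ is odd. For even $k+l$, to *cancel $(k,l)$ at scale $\lambda$* means to subtract $c_{kl}\,\zeta_{k,\lambda}\otimes\zeta_{l,\lambda}$. This sets $c_{kl}$ to zero. It preserves the symmetry, the marginals, and all other $c_{k'l'}$ with $k',l'\le L$.

Suppose that, for each scale used, the base law contains a component $\gamma G_\lambda^{\otimes2}$ with

$$
\gamma\ge C_L^2\sum|c_{kl}|\,\lambda^{-k-l},\tag{3}
$$

where the sum is over the pairs cancelled at that scale. Then the result is a probability law bounded by twice the base law. In particular, $\mathbb E|\theta-\mu|^p$ at most doubles. Let $D$ be uniform on $\{(1,1),(-1,-1)\}$.

*The case $p<2$.* Fix $r\in(p,2)$. Draw a pair from $(1-\lambda_1^{-r})D+\lambda_1^{-r}G_{\lambda_1}^{\otimes2}$. Then replace each entry independently, with probability $\lambda_2^{-r}$, by a fresh draw from $G_{\lambda_2}$. This is the base law.

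The replacement multiplies every $c_{kl}$ by $(1-\lambda_2^{-r})^2$. So $|c_{11}|\le1$, and all $c_{kl}$ are bounded independently of $\lambda_2$. Cancel $(1,1)$ at scale $\lambda_1$. Condition (3) holds for large $\lambda_1$, because $r<2$. Cancel the remaining pairs, for which $k+l\ge4$, at scale $\lambda_2$. That component has weight $\lambda_2^{-2r}$ and $2r<4$, so (3) holds when $\lambda_2$ is large given $\lambda_1$. Finally, $\mathbb E|\theta|^p\ge1/2$, while $\mathbb E|\theta-\mu|^p\le C(\lambda_1^{p-r}+\lambda_2^{p-r})$ is arbitrarily small.

*The case $p\ge2$.* Fix $r_0\in(j,p)$, set $\lambda_0=\alpha^{1/r_0}$, and take the base law

$$
(1-\alpha-\gamma)G_{\lambda_0}^{\otimes2}+\alpha D+\gamma G_{\lambda_1}^{\otimes2}.
$$

For even $p$ let $\gamma=0$. Otherwise let $\gamma=\alpha\lambda_1^{-r_1}$ with $r_1\in(p,j+2)$. We choose $\lambda_1$ large, and then $\alpha$ small.

The base law is within $2\alpha$ of a product law in total variation, so $|c_{kl}|\le C(\lambda_1,L)\alpha$. Cancel the pairs with $k+l\le j$ at scale $\lambda_0$. Condition (3) holds because $\alpha\lambda_0^{-j}\to0$ as $\alpha\to0$. If $p$ is not even, also cancel $(1,l)$ for $j+1\le l\le L$ at scale $\lambda_1$. Here $c_{1l}\in\{0,\alpha\}$, so (3) holds because $r_1<j+2$. Finally, $\mathbb E|\theta|^p\ge\alpha$, while $\mathbb E|\theta-\mu|^p\le C(\alpha^{p/r_0}+\gamma\lambda_1^p)\le\kappa\alpha$. $\blacksquare$

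Fix $y\in(y_p(x),1/2)$, so that $\Psi_p(x,y)>1/2$. Assume that $y\le x$. The other case follows by exchanging $\theta$ and $\mu$ in Lemma 2. Apply the lemma with $Ly>1/2$ and $\kappa=q^p$, and rescale so that $\mathbb E|\theta|^p=2^{-p}$. Every pair with $c_{kl}\ne0$ satisfies

$$
kx+ly\ge\Psi_p(x,y)\wedge Ly>1/2.
$$

Let $f_1$ be the density of one noisy pair $(\theta+\tau Z,\mu+sZ')$, with $Z,Z'$ independent standard normal variables. Let $f_0$ be the product of its marginals, and let $g$ be the density of $(\tau Z,sZ')$. The pair is bounded and centered, so Jensen's inequality gives $f_0\ge g/2$ for large $d$. Expanding the Gaussian likelihood ratios in Hermite polynomials,

$$
\chi^2(f_1\|f_0)\le2\int\frac{(f_1-f_0)^2}g=2\sum_{k,l\ge1}\frac{c_{kl}^2}{k!\,l!\,\tau^{2k}s^{2l}}=o(1/d),\tag{4}
$$

where we used $|c_{kl}|\le C^{k+l}$. Thus the prior with $d$ independent such coordinates has $\Delta\to0$.

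This prior is also hard. Let $\theta,\theta'$ be two independent draws from the posterior given the target sample. The pairs $(\theta_i,\theta_i')$ are i.i.d., and their law tends to the product law because $\tau\to\infty$. Under the product law, $\mathbb E|\theta_i-\theta_i'|^p\ge2^{-p}$ by Jensen's inequality. Hence $\mathbb P[|\theta-\theta'|_p\le2/5]\to0$. An estimator that is $1/5$-accurate with probability $u$ forces this probability to be at least $u^2$. So the Bayes error at accuracy $1/5$ tends to one.

By the law of large numbers, the prior gives mass $1-o(1)$ to $\Omega$. Conditioning on $\Omega$ changes $\Delta$ and the Bayes error by $o(1)$. Therefore $\mathsf r(2m,3\epsilon)>\sigma^2d^{-2y}$ for large $d$.

### E.2 The upper bound on the recognition number

Fix $y<y_p(x)$ with $y\ne0$. Let $\pi$ be any prior, with dependence $\Delta$, and let $q\le1$. We construct an estimator $\hat\theta$, based on the target sample alone, such that

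$$
\mathbb E|\hat\theta-\theta|_p\le C(q+\sqrt\Delta)^{1/(p+2)}+o(1),\tag{5}
$$

uniformly in $\pi$, where $C$ depends only on $p$. Now round $\hat\theta$ to the net and apply Markov's inequality. For sufficiently small constants $q_0$ and $\beta$, no prior with $\Delta<\beta$ is hard at accuracy $\epsilon/3$. So (5) implies $\mathsf r_\beta\le n$, which completes the proof of the theorem.

**Preliminaries.** Let $a=s\wedge\tau$ and $b=s\vee\tau$. Subtract from both sample means the prior expectation of the noisier one. Write the results as

$$
V=v+aZ,\qquad U=u+bZ',
$$

with standard Gaussian vectors $Z,Z'$. Then $\mathbb Eu=0$ and $|u|_p,|v|_p\le4$. Under the joint law, $|u-v|_p\le q$. Set

$$
\Lambda=4a\sqrt{\log d},\qquad\Lambda'=4b\sqrt{\log d},\qquad z_i=|v_i|\wedge\Lambda.
$$

By the Cauchy–Schwarz inequality, any statistic $W$ with $\mathbb E_0W=0$ satisfies

$$
\mathbb E_1W\le\sqrt{2\Delta\,(\mathbb E_0W^2+\mathbb E_1W^2)}.\tag{6}
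$$

We will use the function

$$
\psi_\Lambda(v)=\Lambda^2\int_0^1\big(1-\cos(\xi v/\Lambda)\big)d\xi\asymp(|v|\wedge\Lambda)^2,\qquad\frac{\psi_\Lambda(v)}v=\Lambda\int_0^1(1-\xi)\sin(\xi v/\Lambda)\,d\xi.
$$

For an integer $1\le k\le p/2$, both $\psi_\Lambda^k(v)$ and $\psi_\Lambda^k(v)/v$ have the form $\int e^{\mathrm i\xi v}\varrho(d\xi)$, with $\varrho$ supported on $|\xi|\le k/\Lambda$. The total variation of $\varrho$ is $O(\Lambda^{2k})$ and $O(\Lambda^{2k-1})$, respectively. Hence each function has an unbiased estimator

$$
\operatorname{Re}\int e^{\mathrm i\xi V_i+\xi^2a^2/2}\varrho(d\xi),
$$

bounded by a quantity of the same order. We denote these estimators by hats. The same construction applies to $U_i$ with $\Lambda'$.

**Step 1: the clipped vector is small.** We show that $\mathbb E|z|_p$ is bounded by the right side of (5). If $y<0$, this holds because $\Lambda\to0$. Otherwise $p\ge2$, $a\ge1$ and $\Psi_p(x,y)<1/2$.

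*Even $p$.* Let $\varphi(v)=\psi_\Lambda^{p/2}(v)/v$. Then $v_i\varphi(v_i)\asymp z_i^p$ and $|\varphi(v_i)|\le C|v_i|^{p-1}$. Take

$$
W=d^{-1}\sum_iU_i\,\hat\varphi(V_i).
$$

Given $(u,v)$, its mean is bounded by a constant, by Hölder's inequality. Its conditional variance is at most $Cb^2\Lambda^{2p-2}/d=o(1)$. Also $\mathbb E_0W=0$ and $\mathbb E_1W\ge c\,\mathbb E|z|_p^p-Cq$. So (6) gives $\mathbb E|z|_p^p\le C(q+\sqrt\Delta)$.

*Other $p>2$.* Here $j<p<j+2\le2j$. Define weights $g_i=(1+\mathbb Ez_i^p)^{1/p}$, so that $1\le g_i\le2\Lambda$ and $|g|_p\le5$. First take

$$
W=d^{-1}\sum_ig_i^{p-2}U_iV_i.
$$

Its conditional mean is bounded, by Hölder's inequality. Its conditional variance is at most

$$
\frac{a^2b^2}{d^2}\sum_ig_i^{2p-4}(1+u_i^2+v_i^2)\le\frac{C\Lambda^pb^2}d=o(1).
$$

Since $\mathbb E_0W=0$, inequality (6) and the bound $|u-v|_p\le q$ give

$$
\Sigma:=d^{-1}\sum_ig_i^{p-2}\,\mathbb Eu_i^2\le\mathbb E_1W+Cq\le C(q+\sqrt\Delta).
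$$

Next take

$$
W'=d^{-1}\sum_ig_i^{p-2-j}\,\widehat{\psi_{\Lambda'}}(U_i)\,\widehat{\psi_\Lambda^{j/2}}(V_i).
$$

Its conditional mean $M$ is nonnegative, and its conditional variance is at most $C\Lambda'^4\Lambda^{2j}/d=o(1)$. Independence and $\mathbb Ez_i^j\le g_i^j$ give $\mathbb E_0M\le C\Sigma$. Using $W'$ clipped to $[0,1]$ as a test, we obtain

$$
\mathbb E_1[M\wedge1]\le C\Sigma+\Delta+o(1).
$$

Let $w_i=|u_i|\wedge z_i$. Then $M\ge c\,d^{-1}\sum_ig_i^p(w_i/g_i)^{j+2}$. Hölder's inequality with weights $g_i^p/d$ yields $|w|_p^{j+2}\le CM$. As $|w|_p\le4$, we also have $|w|_p^{j+2}\le C(M\wedge1)$. Finally, $|z|_p\le|w|_p+q$ under the joint law. This completes Step 1.

**Step 2: constructing the estimator.** Let $\hat v$ be $V$ soft-thresholded at $\Lambda/2$, and reset it to zero if $|\hat v|_p>4$. With probability at least $1-2/d$, all $|aZ_i|\le\Lambda/2$. On this event $|\hat v_i|\le|v_i|$ and $|\hat v_i-v_i|\le z_i$. Hence

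$$
\mathbb E|\hat v-v|_p\le\mathbb E|z|_p+o(1).
$$

If $V$ is the target mean, this proves (5).

Otherwise $U$ is the target mean and $b=\tau$. Let $p'$ be the conjugate exponent of $p$. Choose $e=e(V)$ with $|e|_{p'}\le1$ and $d^{-1}\langle e,\hat v\rangle=|\hat v|_p$, and take $W=d^{-1}\langle e,U\rangle$. Given $(u,V)$, its mean is at most $4$ in absolute value. Its conditional variance is at most $\tau^2d^{-(1\wedge2/p)}=o(1)$. Moreover, $\mathbb E_0W=0$ and $\mathbb E_1W\ge\mathbb E|u|_p-2\mathbb E_1|\hat v-u|_p$. By (6),

$$
\mathbb E|u|_p\le C\sqrt\Delta+2q+2\,\mathbb E|z|_p+o(1).
$$

So the constant estimator $\hat\theta=\mathbb E\theta$ satisfies (5). $\blacksquare$

**Remark 1.** The difficulty of estimating distances, familiar from [15, 17], follows from the same construction. Let $p>2$ not be an even integer, and let $\nu_1$ be the marginal law in Lemma 2. Obtain $\nu_0$ from $(1-\gamma)G_{\lambda_0}+\gamma G_{\lambda_1}$ by matching the first $L$ moments of $\nu_1$. To do so, add multiples of $\zeta_{k,\lambda_0}$ for even $k\le j$, and of $\zeta_{k,\lambda_1}$ for even $k>j$. The coefficients are at most $\alpha$. So the estimates in Lemma 2 show that $\nu_0$ is a probability law with $p$th absolute moment at most $\kappa\alpha$. After rescaling, draws from $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$ have norms below $q$ and above $1/4$, respectively, with probability tending to one. By the one-variable form of (4), they are indistinguishable in noise of level $d^y$ whenever $Ly>1/2$.

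## F Proof of Theorem 4

**All functions: the upper bound.** Fix a prior on laws $Q$ over the $2d$ labeled points. Let $\bar Q$ be its mean, and let $D=\|Q-\bar Q\|_1$. The optimal classifier for $\bar Q$ has excess risk at most $D$ under $Q$. So a prior that is hard at accuracy $\epsilon'=\epsilon/3$ satisfies $\mathbb ED^2\ge\epsilon'^2/4$.

Let $\hat P$ and $\hat Q$ be the empirical laws of $n$ source samples and $m'$ target samples. Let $W=\sum_i\hat P_i\hat Q_i/\bar Q_i$, summed over the support of $\bar Q$. Then $\mathbb E_0W=1$. Under the joint law, condition on $Q$ and use

$$
W\ge W':=\sum_i\frac{\hat P_i\hat Q_i}{\bar Q_i\vee(Q_i/3)}.
$$

With $x_i=Q_i/\bar Q_i$, the conditional mean of $W'$ is $\sum_i\bar Q_ix_i(x_i\wedge3)\le3$. For $x\ge0$,

$$
x(x\wedge3)\ge2x-1+\frac{(x-1)^2}{1+|x-1|}.
$$

So this mean is at least $1+D^2/3$, by Jensen's inequality and $D\le2$.

The statistic $W'$ is a two-sample U-statistic. Its kernel has second moment at most $18d$, and both conditional means of the kernel are at most $3$. Its conditional variance is thus at most $9v$, where $v=2d/(nm')+1/n+1/m'$. Testing with $(W\wedge3)/3$ gives

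$$
\Delta\ge\mathbb ED^2/9-\sqrt v.
$$

Hence, for $\beta=\epsilon'^2/72$ and $C\le m'\le d$, we have $\mathsf r_\beta(m',\epsilon')\le Cd/m'$. Also $\mathsf I(m')\le m'\log(2d)$. Theorem 1 with $m'=\lfloor m/(2R)\rfloor$ yields

$$
N_T(m,\epsilon)\le C\left(\frac{Td\log^2T}m+d\log d\,\log T\right).
$$

**All functions: the lower bound.** Take uniform inputs, labeled by a uniformly random function. With at most $d/2$ samples in total, at least half of the labels are unseen. The error then exceeds $0.09$ with probability tending to one. So $N_1(Cm,9\epsilon)\ge d/4$ when $C_\epsilon$ is large. Corollary 2 gives $N_T(m,\epsilon)\ge cTd/(m\log d)$. In addition, $N_T(m,\epsilon)\ge N_1(m,\epsilon)\ge d/4$.

**Parities.** For the upper bound, run empirical risk minimization on $O(d)$ samples of each source. Then select among the $T$ outputs using $O(\log T)$ target samples.

For the lower bound, take uniform inputs, labeled by a uniformly random parity, and let $n=d-10-2m$. Given $2m$ target samples, the posterior is uniform on at least $2^{10}$ parities. Every wrong parity has excess risk $1/2$, so the prior is hard. With probability at least $1-2^{-10}$, all $n+2m$ inputs are linearly independent over $\mathbb F_2$. Given such inputs, the labels are independent and uniform under both the joint law and the product law. Thus $\Delta_\pi(n,2m)\le2^{-10}$ and $\mathsf r(2m,3\epsilon)>n\ge d/2$. Theorem 2 completes the proof. $\blacksquare$

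## References

[1] Y. Bengio, J. Louradour, R. Collobert and J. Weston. Curriculum learning. *ICML*, 2009.

[2] Z. Xu and A. Tewari. On the statistical benefits of curriculum learning. *ICML*, 2022.

[3] O. Cohen, R. Meir and N. Weinberger. Statistical curriculum learning: An elimination algorithm achieving an oracle risk. arXiv:2402.13366, 2024.

[4] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

[5] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

[6] G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

[7] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

[8] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

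[9] A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[10] N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[11] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[12] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

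[16] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[17] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[19] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
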